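# Three Densities Suffice: A Short Privacy Proof for the MVG Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matrix-Variate Gaussian (MVG) mechanism of Chanyaswad, Dytso, Poor and Mittal is $(\epsilon,\delta)$-differentially private under an explicit condition on its two covariance matrices. The original proof combines a chi-square tail bound with three singular-value inequalities. Other analyses of Gaussian noise compute the distribution or the moments of the privacy loss and then convert the result into a privacy guarantee. We prove the theorem, with its original constants, without any of these steps. Two substitutions in one quadratic show that the output density is everywhere at most $e^{\epsilon}$ times the neighboring output density plus $\delta$ times a third translate of the noise density. Integration finishes the proof. The only inequality we borrow is Cauchy–Schwarz.

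## 1 Introduction

Differential privacy [6] limits how much a single record can influence a released statistic. When the statistic is a matrix, the MVG mechanism [4] protects it with Gaussian noise whose rows and columns may be correlated. The main theorem of [4] specifies how large the two covariance matrices should be.

Proofs of such guarantees usually treat $\delta$ as the probability of a bad event, which then has to be estimated. In this work, we treat $\delta$ as the *weight of a third density*. Let $p_1$ and $p_2$ be the output densities on neighboring datasets. If some probability density $p_3$ satisfies
$$p_1\le e^{\epsilon}p_2+\delta p_3$$
at every point, then integration gives the definition of differential privacy. For Gaussian noise, $p_3$ is obtained by sliding $p_1$ further away from $p_2$, and the same formula compares $p_1$ with both $p_2$ and $p_3$.

This paper makes two contributions.

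- We give a short, self-contained proof of the main theorem of [4] at full strength. It estimates no tail probability and evaluates no Gaussian integral.
- We observe that the same lines give the known dimension-free calibration, and that they also apply to noise that is not Gaussian.

## 2 Prior Works

Earlier routes to the theorem fall into three groups, according to the quantity they control.

### 2.1 Norm of the Noise

Chanyaswad et al. [4] whiten the noise and bound its norm by the Laurent–Massart inequality. They then split the log-ratio of the output densities into four traces. These are estimated with von Neumann's trace inequality and two further singular-value bounds.

### 2.2 Distribution of the Privacy Loss

The privacy loss is the log-ratio of the two output densities, evaluated at a random output. For Gaussian noise it is itself Gaussian [8]. Balle and Wang [2] use this fact to calibrate i.i.d. noise exactly. Yang et al. [13] and Du et al. [5] extend that calibration to matrix-variate noise and obtain conditions sharper than the one in [4].

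To recover only the theorem of [4], the exact calibration can be replaced by a Gaussian tail bound, as in [7, Appendix A] (see also [12, Sec. 3]). This is the simplest earlier route that we know.

### 2.3 Moments of the Privacy Loss

Bun and Steinke [3] and Mironov [10] compute the Rényi divergence between two Gaussians by completing a square. They convert it to an $(\epsilon,\delta)$ guarantee with Markov's or Hölder's inequality.

**Summary.** Our argument is closest to the last group. Its third density is the classical exponential tilt that underlies both that computation and the Chernoff bound (Remark 1). Reading $\delta$ as the weight of an auxiliary distribution is also familiar from composition theorems [9]. Our contribution is to use the tilted density directly as a pointwise upper bound, which removes both the moment computation and the conversion step. We have not seen the proof given in this form.

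## 3 Background

### 3.1 Matrix-Valued Query

A query $f$ maps a dataset $\mathbf X$ to a matrix $f(\mathbf X)\in\mathbb R^{m\times n}$. Two datasets are *neighbors* if they differ in one record.

### 3.2 $(\epsilon,\delta)$-Differential Privacy

**Definition 1.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(\mathbf X_1)\in\mathbf S]\le e^{\epsilon}\Pr[\mathcal A(\mathbf X_2)\in\mathbf S]+\delta$$
whenever $\mathbf X_1,\mathbf X_2$ are neighbors and $\mathbf S\subseteq\mathbb R^{m\times n}$ is measurable.

### 3.3 Matrix-Variate Gaussian Distribution

**Definition 2.** Let $\boldsymbol\Sigma\in\mathbb R^{m\times m}$ and $\boldsymbol\Psi\in\mathbb R^{n\times n}$ be symmetric and positive definite. The distribution $\mathcal{MVG}_{m,n}(\mathbf 0,\boldsymbol\Sigma,\boldsymbol\Psi)$ has density
$$p(\mathbf Z)=c\,e^{-Q(\mathbf Z)/2},\qquad Q(\mathbf Z)=\operatorname{tr}[\boldsymbol\Psi^{-1}\mathbf Z^T\boldsymbol\Sigma^{-1}\mathbf Z].$$
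The value of the normalizing constant $c$ will not be needed.

### 3.4 Relevant Matrix Algebra

We use the Frobenius norm $\|\cdot\|_F$ and two forms of the Cauchy–Schwarz inequality:
$$\operatorname{tr}[\mathbf A^T\mathbf B]\le\|\mathbf A\|_F\|\mathbf B\|_F,\qquad \|\mathbf A\mathbf B\|_F\le\|\mathbf A\|_F\|\mathbf B\|_F.$$
The second follows by applying Cauchy–Schwarz to each entry of $\mathbf A\mathbf B$. The vector $\boldsymbol\sigma(\mathbf A)$ of singular values enters the theorem only through $\|\boldsymbol\sigma(\mathbf A)\|_2^2=\operatorname{tr}[\mathbf A^T\mathbf A]=\|\mathbf A\|_F^2$.

## 4 MVG Mechanism: Differential Privacy from Three Densities

We first recall the objects studied in [4].

**Definition 3 (Sensitivity).** The $L_2$-sensitivity $s_2(f)$ is the supremum of $\|f(\mathbf X_1)-f(\mathbf X_2)\|_F$ over all pairs of neighbors.

**Definition 4 (MVG mechanism).** On input $\mathbf X$, the MVG mechanism releases $f(\mathbf X)+\mathcal Z$, where $\mathcal Z\sim\mathcal{MVG}_{m,n}(\mathbf 0,\boldsymbol\Sigma,\boldsymbol\Psi)$.

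Table 1 lists the constants. We take $\epsilon\ge0$, $0<\delta\le1$ and $0<\gamma<\infty$, so that the condition below is defined.

| Symbol | Meaning |
|---|---|
| $s$ | $s_2(f)$ |
| $\gamma$ | $\sup_{\mathbf X}\lVert f(\mathbf X)\rVert_F$ |
| $r$ | $\min\{m,n\}$ |
| $H_r,\ H_{r,1/2}$ | $\sum_{i=1}^r 1/i,\ \ \sum_{i=1}^r 1/\sqrt i$ |
| $\zeta$ | $2\sqrt{-mn\ln\delta}-2\ln\delta+mn$ |
| $\alpha$ | $(H_r+H_{r,1/2})\gamma^2+2H_r\gamma s$ |
| $\beta$ | $2(mn)^{1/4}H_r\,s\,\zeta$ |

*Table 1: The constants of [4].*

**Theorem 1** ([4, Theorem 3])**.** *The MVG mechanism is $(\epsilon,\delta)$-differentially private whenever*
$$\|\boldsymbol\sigma(\boldsymbol\Sigma^{-1})\|_2\,\|\boldsymbol\sigma(\boldsymbol\Psi^{-1})\|_2\le\frac{\big(-\beta+\sqrt{\beta^2+8\alpha\epsilon}\big)^2}{4\alpha^2}.\tag{1}$$

**Proof.** If $s=0$, neighbors have the same output distribution, so assume $s>0$. Put $\phi=(\|\boldsymbol\Sigma^{-1}\|_F\|\boldsymbol\Psi^{-1}\|_F)^{1/2}$ and $\mu=\phi s>0$.

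*The constants.* Condition (1) says that $2\alpha\phi+\beta\le\sqrt{\beta^2+8\alpha\epsilon}$, that is, $\alpha\phi^2+\beta\phi\le2\epsilon$. The triangle inequality gives $s\le2\gamma$, so $\alpha\ge2\gamma s\ge s^2$. Also $\beta\ge2\zeta s$, and $\zeta\ge1$ gives $\zeta^2\ge\zeta\ge-2\ln\delta$. Hence
$$\zeta\mu+\mu^2/2\le\epsilon\qquad\text{and}\qquad-\zeta^2/2\le\ln\delta.\tag{2}$$

*The shift.* Fix neighbors $\mathbf X_1,\mathbf X_2$ and let $\boldsymbol\Delta=f(\mathbf X_1)-f(\mathbf X_2)$. By Cauchy–Schwarz,
$$Q(\boldsymbol\Delta)=\operatorname{tr}[(\boldsymbol\Delta\boldsymbol\Psi^{-1})^T\boldsymbol\Sigma^{-1}\boldsymbol\Delta]\le\|\boldsymbol\Delta\boldsymbol\Psi^{-1}\|_F\|\boldsymbol\Sigma^{-1}\boldsymbol\Delta\|_F\le\mu^2.\tag{3}$$

*The three densities.* Fix a matrix $\mathbf Z$. Since $Q$ is a quadratic form, there is a real number $a$ with $Q(\mathbf Z+t\boldsymbol\Delta)=Q(\mathbf Z)+2at+Q(\boldsymbol\Delta)t^2$ for all $t$. By (3),
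$$p(\mathbf Z)\le e^{at+\mu^2t^2/2}\,p(\mathbf Z+t\boldsymbol\Delta)\qquad\text{for all }t\in\mathbb R.\tag{4}$$
We choose $t$ according to the size of $a$, and apply (2).

- If $a\le\zeta\mu$, take $t=1$. The exponent is at most $\zeta\mu+\mu^2/2\le\epsilon$.
- If $a>\zeta\mu$, take $t=-\zeta/\mu$. The exponent is at most $-\zeta^2+\zeta^2/2\le\ln\delta$.

Thus every $\mathbf Z$ satisfies
$$p(\mathbf Z)\le e^{\epsilon}\,p(\mathbf Z+\boldsymbol\Delta)+\delta\,p\big(\mathbf Z-\tfrac{\zeta}{\mu}\boldsymbol\Delta\big).\tag{5}$$
Put $\mathbf Z=\mathbf Y-f(\mathbf X_1)$, so that $\mathbf Z+\boldsymbol\Delta=\mathbf Y-f(\mathbf X_2)$, and integrate over $\mathbf Y$ in a measurable set $\mathbf S$. The last density is a fixed translate of $p$, so its integral is at most $1$. Therefore
$$\Pr[f(\mathbf X_1)+\mathcal Z\in\mathbf S]\le e^{\epsilon}\Pr[f(\mathbf X_2)+\mathcal Z\in\mathbf S]+\delta.\qquad\blacksquare$$

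**Remark 1.** With $\lambda=\zeta/\mu$, the third density in (5) is proportional to $p(\mathbf Z)^{1+\lambda}p(\mathbf Z+\boldsymbol\Delta)^{-\lambda}$. This is the integrand in the Rényi divergence of order $1+\lambda$, which is the link with [3, 10]. The proof does not use this fact.

## 5 Discussion

### 5.1 Comparison of the Proofs

To reach Theorem 1, the routes of Secs. 2.2 and 2.3 also have to unpack the constants as in (2), bound the shift as in (3), and expand the quadratic form at $t=1$. Table 2 shows what remains after this common part.

| Route | Remaining steps |
|---|---|
| Exact calibration [2, 5, 13] | Whiten the noise, identify the law of the privacy loss, characterize privacy by two tail probabilities, prove monotonicity in the shift, and bound the normal distribution function. |
| Tail bound [7, 8, 12] | Whiten the noise, identify the law of the privacy loss, prove a Gaussian tail bound, and split $\mathbf S$ along the bad event. |
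| Rényi divergence [3, 10] | Evaluate an exponential moment, prove a conversion lemma by Markov's or Hölder's inequality, and choose the order. |
| This work | Substitute a second value of $t$ in the same expansion, and integrate. |

*Table 2: Work required beyond the common part.*

Our proof invokes none of the results in the first three rows. The only fact about integration that it needs, beyond linearity and monotonicity, is that a translate of a probability density has total mass one.

### 5.2 Slack in the Sufficient Condition

The last step of the proof uses $\mu>0$ and $\zeta\ge0$ only through (2) and (3). We may therefore replace $\zeta$ by $\sqrt{2\ln(1/\delta)}$. Moreover, multiplying on either side by a matrix $\mathbf A$ increases the Frobenius norm by a factor of at most its largest singular value $\sigma_1(\mathbf A)$. So (3) also holds with
$$\mu=s\sqrt{\sigma_1(\boldsymbol\Sigma^{-1})\,\sigma_1(\boldsymbol\Psi^{-1})}.$$
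For this $\mu$, the mechanism is $(\epsilon,\delta)$-differentially private as soon as
$$\mu\sqrt{2\ln(1/\delta)}+\mu^2/2\le\epsilon.\tag{6}$$
Neither $\gamma$ nor the dimensions appear. Condition (6) is the calibration of [3] written for matrix-variate noise. It is not exact, and the exact condition can be found in [5, 13].

### 5.3 Non-Gaussian Noise

The last step uses the form of $p$ only through (4). Suppose instead that the noise has density $p=e^{-V}$, where $V$ is twice continuously differentiable. Suppose also that the second derivative of $V$ in every direction of unit Frobenius norm is everywhere at most $L>0$. Taylor's theorem then gives (4) with $\mu=s\sqrt L$, where $a$ is the derivative of $V$ at $\mathbf Z$ along $\boldsymbol\Delta$. Hence (6) again guarantees $(\epsilon,\delta)$-differential privacy.

Here the privacy loss need not be Gaussian, which confirms that the proof does not depend on knowing its law. The statement is a privacy counterpart of the known sub-Gaussian concentration of $\nabla V$ for smooth $V$ [1, 11].

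## 6 Conclusion

The privacy guarantee of the MVG mechanism follows from the pointwise inequality (5) between three translates of the noise density. One quadratic, evaluated at two points, supplies both the factor $e^{\epsilon}$ and the weight $\delta$.
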